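# Ekeland Variational Principle for Generalized Vector Equilibrium Problems with Families of Perturbations and Linear Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an Ekeland variational principle for generalized vector equilibrium problems in which the perturbation is selected from a given family of convex subsets of the ordering cone. The set-valued bifunction is defined on a Hausdorff complete quasimetric space with a $W$-distance. It satisfies a triangle inequality, a closedness condition, and only a weak lower bound. The principle holds for all such bifunctions if and only if the family has a fragmentation property. In particular, the interior direction in the theorem of Qu and Cheng can be replaced by at least one of any finitely many directions of the cone whose sum is interior; the point found is then located along a convex combination of these directions. For closed solid cones, we determine when the principle holds with a linear multiplier on the nonpositive values of the bifunction. In a separable normed space, an exact multiplier always exists if and only if the dual base has countably many extreme points. In a Banach space with a normal cone, an approximate multiplier always exists if and only if the space is Asplund.

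## 1. Introduction

Ekeland's variational principle [1] was carried over to equilibrium problems by Oettli and Théra [2]. Versions for vector-valued bifunctions (e.g., [3–5]) and set-valued bifunctions [6] followed. Qu and Cheng [7, Theorem 10] considered a set-valued bifunction $f$, a closed convex cone $D$, a point $e\in\operatorname{int}D$, and a $W$-distance $w$. Under conditions (a1)–(a5), recalled in Section 3, they found a point $\bar x$ such that
$$f(\bar x,y)\cap(-\varepsilon w(\bar x,y)e-D)=\emptyset,\qquad\forall y\ne\bar x.\tag{1}$$
Their lower bound (a5) is weak: it only asks that the values of $f(x,\cdot)$ miss one translate of $-D$. The conclusion is correspondingly weak. For the Pareto cone, (1) excludes only those moves which improve *all* criteria at the rate $\varepsilon$.

Later work relaxed the hypotheses. Gutiérrez et al. [8] removed the topology of the image space for vector-valued bifunctions, Qiu [9] weakened semicontinuity and boundedness, and Castellani and Giuli [10] relaxed the triangle inequality in the scalar case. In vector optimization, the direction $e$ has been replaced by a convex subset of the cone [11–13]; the most general results of this kind known to us are those of Qiu [14] and of Hamel and Zălinescu [15]. These results fix the perturbation in advance and impose a boundedness condition suited to it. Families of perturbations occur in [16], but there they jointly define a single order, so the member that excludes a point $y$ may depend on $y$. Under (a5) alone, no boundary direction of $D$ can be fixed in advance (Remark 12).

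This paper shows that (a5) nevertheless forces a conclusion stronger than (1), provided that the perturbation may be *selected* from a family $\mathcal H$. One member of $\mathcal H$ then serves for all $y$. Theorems 8 and 9 determine exactly which families have this property, for any convex cone that is not a subspace. The family $\{e+D\}$ gives back the theorem of [7]. For the Pareto cone, we find one criterion that cannot be improved at the rate $\varepsilon$ unless another criterion deteriorates. We retain a triangle inequality, and for a larger family the location of $\bar x$ is weaker than in [7]. Example 13 shows that this loss cannot be avoided.

Throughout, $Y$ is a real vector space, $D\subset Y$ is a convex cone containing $0$, $e\in D\setminus(-D)$, and $f:X\times X\to2^Y$. We speak of the *solid case* when $Y$ is a Hausdorff topological vector space, $D$ is closed, and $e\in\operatorname{int}D$. The underlying problems, the second one in the solid case, are
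$$\text{find }\bar x\in X\text{ such that }f(\bar x,y)\cap(-D)=\emptyset,\quad\forall y\in X,\tag{GVEP1}$$
$$\text{find }\bar x\in X\text{ such that }f(\bar x,y)\cap(-\operatorname{int}D)=\emptyset,\quad\forall y\in X.\tag{GVEP2}$$

Section 2 contains the preliminaries. Section 3 proves the variational principle and its converse. Section 4 applies them to linear multipliers, and Section 5 gives equivalent statements.

## 2. Preliminaries

A *quasimetric* on a nonempty set $X$ is a function $d:X\times X\to\mathbb R_+$ that satisfies the triangle inequality and vanishes exactly on the diagonal. As in [7], $x_n\to x$ means $d(x_n,x)\to0$. A sequence is *Cauchy* if $\sup_{m>l>n}d(x_l,x_m)\to0$ as $n\to\infty$, and $X$ is *complete* if every Cauchy sequence converges.

**Definition 1** (see [17]). A function $w:X\times X\to\mathbb R_+$ is a *$W$-distance* if

- (w1) $w(x,z)\le w(x,y)+w(y,z)$ for all $x,y,z$;
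- (w2) $w(x,\cdot)$ is lower semicontinuous for each $x$;
- (w3) for each $\gamma>0$ there is $\delta>0$ such that $w(x,y)\le\delta$ and $w(x,z)\le\delta$ imply $d(y,z)\le\gamma$.

**Definition 2.** A *state* is an additive, positively homogeneous function $\xi:D\to[0,+\infty]$ with $\xi(0)=0$ and $\xi(e)=1$. The set $B$ of all states carries the topology of pointwise convergence.

Every state is monotone: $\xi(k)\le\xi(k')$ if $k\in D$ and $k'\in k+D$. Infinite values are allowed, as in Tarski's theorem on finitely additive measures, in order to cover cones without interior.

**Lemma 3.**

(i) *If $s\in D$, $t>0$, and $\xi(s)>t$ for all $\xi\in B$, then $s\in te+D$.*

(ii) *$B$ is a nonempty compact Hausdorff space.*

(iii) *In the solid case, $B$ is the dual base $\{\xi\in Y^*:\xi\ge0\text{ on }D,\ \xi(e)=1\}$ with the weak\* topology.*

*Proof.* (i) Suppose that $s-te\notin D$. Put $p=e+s$. Then $-p\notin D$, since otherwise $-e=s-p\in D$. On the subspace
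$$L=\{v\in Y:np+v\in D\text{ and }np-v\in D\text{ for some }n\in\mathbb N\},$$
which contains $e$ and $s$, define $q(v)=\inf\{r\in\mathbb R:rp-v\in D\}$. Since $rp\in D$ only for $r\ge0$, the function $q$ is finite and sublinear, with $q(\pm p)=\pm1$. Also $q\le0$ on $-(D\cap L)$, and $q(te-s)\ge0$ because $s-te\notin D$.

By the Hahn–Banach theorem there is a linear $\eta\le q$ on $L$ with $\eta(te-s)=q(te-s)$. Thus $\eta\ge0$ on $D\cap L$, $\eta(p)=1$, and $\eta(s)\le t\eta(e)$. It follows that $1\le(1+t)\eta(e)$, so $\eta(e)>0$.

Set $\xi=\eta/\eta(e)$ on $D\cap L$ and $\xi=+\infty$ on $D\setminus L$. For $k,k'\in D$, we have $k+k'\in L$ if and only if $k,k'\in L$. Hence $\xi$ is a state, and $\xi(s)\le t$.

(ii) The construction above with $s=0$ and $t=1$ gives a state. Moreover, $B$ is closed in the compact space $[0,+\infty]^D$.

(iii) Each $k\in D$ satisfies $ne-k\in D$ for some $n$, so states are finite. They extend linearly to $Y=D-D$. The extensions are bounded by $1$ on $[-e,e]=(e-D)\cap(D-e)$, a neighborhood of $0$, and so they are continuous. Pointwise convergence on $D$ is the same as on $D-D$. □

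A *perturbation set* is a nonempty convex set $H$ with $H+D\subset H\subset D$. The set $tH+D$ equals $tH$ for $t>0$ and $D$ for $t=0$. For $s,t\ge0$ and $0\le r\le s+t$,
$$(sH+D)+(tH+D)\subset(s+t)H+D\subset rH+D.\tag{2}$$
We write $C(H)=\{\xi\in B:\inf\xi(H)>0\}$.

**Definition 4.** A family $\mathcal H$ of perturbation sets is *fragmenting* if, for every nonempty closed set $P\subset B$, there are $H\in\mathcal H$, an open set $V\subset B$ meeting $P$, and $\delta>0$ such that
$$\xi(k)\ge\delta,\qquad\forall\xi\in V\cap P,\ \forall k\in H.\tag{3}$$

The definition is modeled on fragmentability in the sense of Jayne and Rogers [18].

**Lemma 5.**

(i) *If countably many of the sets $C(H)$, $H\in\mathcal H$, cover $B$, then $\mathcal H$ is fragmenting.*

(ii) *The converse of* (i) *holds if $B$ is metrizable.*

(iii) *For $E\subset D$, the family $\{k+D:k\in E\}$ is fragmenting if and only if $k_1+\dots+k_m\in\delta e+D$ for some $k_1,\dots,k_m\in E$ and $\delta>0$.*

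*Proof.* (i) Let $B=\bigcup_nC(H_n)$. The closed sets $\{\xi:\xi(k)\ge1/m,\ \forall k\in H_n\}$, $m,n\in\mathbb N$, cover $P$. By Baire's theorem, one of them contains a nonempty relatively open subset of $P$.

(ii) Let $U$ be the union of all open sets that are covered by countably many $C(H)$. Since $B$ is second countable, $U$ is itself so covered. If $P=B\setminus U$ is nonempty, (3) gives $V\subset U\cup C(H)$. Then $V\subset U$, which is impossible.

(iii) If the sum lies in $\delta e+D$, every state is positive at some $k_i$, and (i) applies. Conversely, taking singletons for $P$ shows that the open sets $\{\xi:\xi(k)>0\}$, $k\in E$, cover $B$. Choose a finite subcover, given by $k_1,\dots,k_m$. The function $\xi\mapsto\xi(k_1+\dots+k_m)$ has a positive minimum on $B$, and Lemma 3(i) applies. □

## 3. Ekeland Variational Principle for (GVEP1)

From here on, $(X,d)$ is a Hausdorff complete quasimetric space with a $W$-distance $w$. The hypotheses of [7], stated in the solid case for $f$ with nonempty values, are the following:

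- (a1) $f$ has compact values;
- (a2) $f(x,y)+f(y,z)\subset f(x,z)+D$ for all $x,y,z$;
- (a3) $f(x,x)\cap(-\operatorname{int}D)=\emptyset$ for all $x$;
- (a4) $f(x,\cdot)$ is upper semicontinuous for each $x$;
- (a5) for each $x$ there is $b\in Y$ with $f(x,X)\cap(b-D)=\emptyset$.

In the solid case, we call $(X,d,w,f)$ *admissible* if (a1), (a2), (a4), and (a5) hold. For a perturbation set $H$, put
$$A_H(x)=\{x\}\cup\{y\in X:f(x,y)\cap(-w(x,y)H-D)\ne\emptyset\}.$$
Given a family $\mathcal H$, a number $\varepsilon>0$, and a point $\hat x\in X$, we use the following conditions, which need no topology on $Y$:

- (h1) if $u\in f(x,y)\cap(-D)$ and $v\in f(y,z)\cap(-D)$, then $f(x,z)\cap(u+v-D)\ne\emptyset$;
- (h2) if $H\in\mathcal H$, $x_{n+1}\in A_{\varepsilon H}(x_n)$ for all $n\ge0$, and $x_n\to x$, then $x\in A_{\varepsilon H}(x_0)$;
- (h3) $f(\hat x,X)\cap(-t_0e-D)=\emptyset$ for some $t_0>0$.

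Condition (h2) is the dynamical closedness used, for example, in [16].

**Lemma 6.** (i) *Assume* (h1), *and let $H$ be a perturbation set and $s,t\ge0$. If $f(x,y)$ meets $-sH-D$ and $f(y,z)$ meets $-tH-D$, then $f(x,z)$ meets $-(s+t)H-D$. Moreover, $A_H(y)\subset A_H(x)$ whenever $y\in A_H(x)$.*

(ii) *Admissible data satisfy* (h1)–(h3) *for every $\varepsilon$, every $\hat x$, and every family of closed perturbation sets.*

*Proof.* (i) This follows from (h1), (2), and (w1).

(ii) Clearly (a2) implies (h1). For (h3), take $b$ from (a5) and $t_0>0$ with $b+t_0e\in D$.

For (h2), it suffices by (i) to show that $A_H(x)$ is sequentially closed when $H$ is closed. Let $y_n\in A_H(x)$ and $y_n\to y$. If $y_n=x$ infinitely often, then $y=x$. So assume that $y_n\ne x$ for all $n$, and put $r=w(x,y)$.

By (a4), a closed set that meets $f(x,y_n)$ for all large $n$ also meets $f(x,y)$. Applied to $-D$, this settles the case $r=0$. If $0<t<r$, then (w2) and (2) show that it applies to $-tH$. The nonempty compact sets $f(x,y)\cap(-tH)$ decrease as $t\uparrow r$, so they have a common point $u$. Then $-u/t\in H$ for all $t\in(0,r)$, and hence $-u/r\in H$. □

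The next lemma is the principle for one fixed perturbation, in contrapositive form. Results of this kind are known [14–16]; we include a proof for the present setting.

**Lemma 7.** *Let* (h1) *hold, and let* (h2) *hold for $\mathcal H=\{H\}$ and $\varepsilon=1$. Suppose that $A_H(y)\ne\{y\}$ for all $y\in A_H(x)$. Then, for every $t>0$, there is $y\in A_H(x)$ with $f(x,y)\cap(-tH)\ne\emptyset$.*

*Proof.* Call $z_0,\dots,z_n$ a *chain* if $n\ge1$ and $z_{i+1}\in A_H(z_i)\setminus\{z_i\}$ for each $i<n$. Its length is $\lambda=\sum_iw(z_i,z_{i+1})$. By Lemma 6(i), $z_n\in A_H(z_0)$ and $f(z_0,z_n)$ meets $-\lambda H-D$. For $z\in A_H(x)$, let $\ell(z)$ be the supremum of the lengths of chains starting at $z$. It suffices to prove that $\ell(x)=+\infty$.

Suppose that $\ell(x)$ is finite. Then $\ell$ is finite on $A_H(x)$. A chain with $n\ge2$ has positive length, since $w(z_0,z_1)=w(z_1,z_2)=0$ would give $w(z_0,z_2)=0$, and then $z_1=z_2$ by (w3). Therefore no chain in $A_H(x)$ returns to its starting point, because such a chain could be repeated indefinitely.

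Put $x_0=x$, and choose successively a chain from $x_n$ to a point $x_{n+1}$ with length at least $\ell(x_n)-2^{-n-1}$. The points $x_n$ are distinct, and $\ell(x_n)\le2^{-n}$ for $n\ge1$. Hence
$$w(x_n,z)\le2^{-n},\qquad\forall z\in A_H(x_n)\setminus\{x_n\},\ n\ge1.\tag{4}$$
In particular, (4) applies to $z=x_l$ for $l>n$, so $\{x_n\}$ is Cauchy by (w3). Let $x_n\to x^*$. By (h2), $x^*\in A_H(x_n)$ for all $n$.

Take $z\in A_H(x^*)\setminus\{x^*\}$. For large $n$, both $x^*$ and $z$ lie in $A_H(x_n)\setminus\{x_n\}$. Now (4) and (w3) give $z=x^*$, a contradiction. □

We come to the main result. Its proof adapts the exhaustion argument for scattered spaces that is familiar from Telgársky's covering games [19]. For a nonempty family $\mathcal H$, let $K$ denote the convex hull of $\bigcup_{H\in\mathcal H}H$. It is again a perturbation set.

**Theorem 8.** *Let $\mathcal H$ be fragmenting, let $\varepsilon>0$ and $\hat x\in X$, and assume* (h1)–(h3). *Then there exist $H\in\mathcal H$ and $\bar x\in X$ such that*

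(i) $f(\bar x,y)\cap(-\varepsilon w(\bar x,y)H-D)=\emptyset$ *for all $y\ne\bar x$;*

(ii) *either $\bar x=\hat x$ or $f(\hat x,\bar x)\cap(-\varepsilon w(\hat x,\bar x)K-D)\ne\emptyset$.*

*Proof.* Replacing each $H$ by $\varepsilon H$, we may take $\varepsilon=1$. Put $R=A_K(\hat x)$. By Lemma 6(i), $A_H(x)\subset A_K(x)\subset R$ for all $x\in R$ and $H\in\mathcal H$. Suppose that the theorem fails, that is,
$$A_H(x)\ne\{x\},\qquad\forall x\in R,\ \forall H\in\mathcal H.\tag{5}$$
Write $G(x,y)=D\cap(-f(x,y))$. By (h1), for $s\in G(x,y)$ and $s'\in G(y,z)$ there is $s''\in G(x,z)$ with
$$\xi(s'')\ge\xi(s)+\xi(s'),\qquad\forall\xi\in B.\tag{6}$$
Call a set $C\subset B$ *exhaustible* if, for every $x\in R$ and $M>0$, there are $y\in R$ and $s\in G(x,y)$ such that $\xi(s)>M$ for all $\xi\in C$. Subsets of exhaustible sets are exhaustible. We proceed in four steps.

(a) *If $H\in\mathcal H$, $\delta>0$, and $\xi(k)\ge\delta$ for all $\xi\in C$ and $k\in H$, then $C$ is exhaustible.* Given $x$ and $M$, take $t>M/\delta$. By (5) and Lemma 7, there are $y\in R$ and $s\in G(x,y)\cap tH$. Then $\xi(s)\ge t\delta>M$ on $C$. In particular, the empty set is exhaustible, since $\mathcal H\ne\emptyset$.

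(b) *A union of two exhaustible sets $C_1,C_2$ is exhaustible.* Given $x$ and $M$, choose $y,s$ for $C_1$ at $x$, and then $z,s'$ for $C_2$ at $y$. The element $s''$ in (6) serves for $C_1\cup C_2$.

(c) *Let $C$ be closed and let $C_0\subset C$ be exhaustible. If every closed subset of $B$ contained in $C\setminus C_0$ is exhaustible, then so is $C$.* Given $x$ and $M$, choose $y,s$ for $C_0$ at $x$. The set $C'=\{\xi\in C:\xi(s)\le M\}$ is closed and misses $C_0$. Choose $z,s'$ for $C'$ at $y$. The element $s''$ in (6) satisfies $\xi(s'')>M$ both on $C'$ and on $C\setminus C'$.

(d) *$B$ is exhaustible.* Let $U$ be the union of all open exhaustible sets. By compactness and (b), every closed subset of $B$ contained in $U$ is exhaustible. So it suffices to show that $P=B\setminus U$ is empty.

Otherwise, take $H$, $V$, and $\delta$ as in (3). Since $B$ is regular, there is an open set $V'$ that meets $P$ and whose closure $C$ lies in $V$. By (a), $C_0=C\cap P$ is exhaustible. Since $C\setminus C_0\subset U$, step (c) shows that $C$ is exhaustible. Hence $V'\subset U$, although $V'$ meets $P$. This proves (d).

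Now apply (d) with $x=\hat x$ and $M=t_0$. We get $y\in R$ and $s\in G(\hat x,y)$ with $\xi(s)>t_0$ for all $\xi\in B$. By Lemma 3(i), $-s\in f(\hat x,y)\cap(-t_0e-D)$. This contradicts (h3). □

The condition on $\mathcal H$ cannot be weakened, even for single-valued differences on metric spaces.

**Theorem 9.** *Suppose that $\mathcal H$ is not fragmenting. Then there is a nonempty closed set $P\subset B$ with the following properties. Let*
$$X=\{x\in D:\xi(x)<1\text{ for some }\xi\in P\},\qquad f(x,y)=\{x-y\},$$
*and let $d=w$ be the discrete metric on $X$.*

(i) *Conditions* (h1)–(h3) *hold for all $\varepsilon$ and $\hat x$. In the solid case,* (a1)–(a5) *hold as well.*

(ii) *For every $x\in X$, $H\in\mathcal H$, and $\varepsilon>0$, there is $k\in H$ with $x+\varepsilon k\in X\setminus\{x\}$. Thus conclusion* (i) *of Theorem 8 fails for every $H$ and $\bar x$.*

*Proof.* Choose a nonempty closed $P$ for which (3) fails for all $H$, all $\delta>0$, and all open $V$ meeting $P$. Note that $0\in X$.

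(i) If $x,y\in X$ and $x-y\in-e-D$, then $\xi(y)\ge1$ for all $\xi\in B$, which is impossible. This gives (h3) and (a5). The other conditions hold because $f(x,y)+f(y,z)=f(x,z)$, $f(x,x)=\{0\}$, and $X$ is discrete.

(ii) Take $\gamma>0$ such that $V=\{\xi:\xi(x)<1-2\gamma\}$ meets $P$. There are $\xi\in V\cap P$ and $k'\in H$ with $\varepsilon\xi(k')<\gamma$. Then $k=k'+(\gamma/\varepsilon)e\in H$ satisfies $\xi(x)<\xi(x+\varepsilon k)<1$. □

**Corollary 10.** *In the solid case, let the data be admissible, and let $k_1,\dots,k_m\in D$ satisfy $k_1+\dots+k_m\in\operatorname{int}D$. For any $\varepsilon>0$ and $\hat x\in X$, there are an index $i$, a point $\bar x$, and $k\in\operatorname{conv}\{k_1,\dots,k_m\}$ such that*

(i) $f(\bar x,y)\cap(-\varepsilon w(\bar x,y)k_i-D)=\emptyset$ *for all $y\ne\bar x$;*

(ii) *either $\bar x=\hat x$ or $f(\hat x,\bar x)\cap(-\varepsilon w(\hat x,\bar x)k-D)\ne\emptyset$.*

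*Proof.* Apply Theorem 8 to $\mathcal H=\{k_1+D,\dots,k_m+D\}$, using Lemmas 5(iii) and 6(ii). □

Taking the unit vectors of $\mathbb R^m$ gives the Pareto case.

**Corollary 11.** *Let $Y=\mathbb R^m$ and $D=\mathbb R^m_+$, and let the data be admissible. For any $\varepsilon>0$ and $\hat x\in X$, there are $i$ and $\bar x$ such that*

(i) $u_i>-\varepsilon w(\bar x,y)$ *whenever $y\ne\bar x$, $u\in f(\bar x,y)$, and $u\le0$;*

(ii) *either $\bar x=\hat x$ or some $u\in f(\hat x,\bar x)$ satisfies $u\le0$ and $u_1+\dots+u_m\le-\varepsilon w(\hat x,\bar x)$.*

**Remark 12.** Corollary 10 with $m=1$ and $k_1=e$ is Theorem 10 of [7], without (a3). For general $m$, conclusion (i) implies (1) as soon as $e-k_i\in D$, and this can be arranged by scaling. By Lemma 5(iii) and Theorem 9, a single direction $k\in D$ works for all admissible data only if $k\in\operatorname{int}D$. Thus the boundary directions in Corollary 10 are out of reach of any principle that prescribes the perturbation and assumes only admissibility.

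**Example 13.** This is a variant of [14, Example 3.10]. Let $N\ge1$ and $X=\{0\}\cup\{x\in\mathbb R:|x|\ge N\}$, with $w=d$ the usual distance. Let $D=\mathbb R^2_+$, $e=(1,1)$, and
$$g(x)=(\min\{-x,0\},\min\{x,0\}),\qquad f(x,y)=\{g(y)-g(x)\}.$$
Conditions (a1)–(a5) hold, with $b=-e-g(x)$. Take $\hat x=0$ and $0<\varepsilon\le1$. The set $f(0,X)$ is unbounded below along both coordinate axes, so no nonzero positive functional is bounded below on it.

The theorem of [7] can only return $\bar x=0$. From this point, either criterion can be improved at the rate $1$ without harming the other. In contrast, $\bar x=N$ and $i=2$ satisfy Corollary 11.

The example also shows the limits of the result. Every point satisfying Corollary 11(i) has $w(\hat x,\bar x)\ge N$, although (h3) holds with $t_0=1$. So this distance cannot be bounded in terms of $t_0$ and $\varepsilon$. Nor can $k$ be replaced by $e$ in Corollary 10(ii).

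## 4. Applications to Linear Multipliers

This section concerns the solid case. Note that $\bar x\in A_D(\hat x)$ means that $\bar x=\hat x$ or $f(\hat x,\bar x)\cap(-D)\ne\emptyset$. Since $K\subset D$, Theorem 8 and Lemma 6(ii) give the following.

(∗) *For admissible data and $\hat x\in X$, every fragmenting family of closed perturbation sets contains a set $H$ such that $A_H(\bar x)=\{\bar x\}$ for some $\bar x\in A_D(\hat x)$.*

First, all directions of $D$ outside one supporting hyperplane can be used.

**Theorem 14.** *For admissible data and $\hat x\in X$, there is $\xi\in B$ with the following property. For every $k\in D$ with $\xi(k)>0$ and every $\varepsilon>0$, some $\bar x\in A_D(\hat x)$ satisfies*
$$f(\bar x,y)\cap(-\varepsilon w(\bar x,y)k-D)=\emptyset,\qquad\forall y\ne\bar x.$$

*Proof.* Otherwise, choose for each $\xi$ a pair $k_\xi,\varepsilon_\xi$ for which no such point exists. The family $\{\varepsilon_\xi k_\xi+D:\xi\in B\}$ is fragmenting: given $P$, take $\xi\in P$ and $V=\{\eta:\eta(k_\xi)>\xi(k_\xi)/2\}$. This contradicts (∗). □

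Here $\bar x$ depends on $k$. We now ask for more uniformity. Let $Y$ be normed, and consider the inequality
$$\xi(u)+\varepsilon w(\bar x,y)+\delta\|u\|>0,\qquad\forall y\ne\bar x,\ \forall u\in f(\bar x,y)\cap(-D).\tag{7}$$
We say that $(Y,D)$ has the *exact multiplier property* if, for all admissible data and all $\hat x$, there is $\xi\in B$ such that, for every $\varepsilon>0$, some $\bar x\in A_D(\hat x)$ satisfies (7) with $\delta=0$. The *approximate multiplier property* is defined in the same way, except that for every $\varepsilon>0$ and $\delta>0$ some $\bar x\in A_D(\hat x)$ satisfies (7). In neither case is $\xi$ assumed to be bounded below on $f(\hat x,X)$.

For $\xi\in B$ and $0\le\delta<1/\|e\|$, put
$$Q(\xi,\delta)=\{k\in D:\xi(k)-\delta\|k\|\ge1\},\qquad H(\xi,\delta)=\operatorname{cl}\big(Q(\xi,\delta)+D\big).$$
Then $H(\xi,\delta)$ is a closed perturbation set, $H(\xi,0)=Q(\xi,0)$, and
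$$\inf\eta(H(\xi,\delta))=\inf\eta(Q(\xi,\delta)),\qquad\forall\eta\in B.\tag{8}$$
If $A_{\varepsilon H(\xi,\delta)}(\bar x)=\{\bar x\}$, then (7) holds. Indeed, a pair $y,u$ violating (7) has either $w(\bar x,y)=0$ or $-u\in\varepsilon w(\bar x,y)Q(\xi,\delta)$. In both cases $y\in A_{\varepsilon H(\xi,\delta)}(\bar x)$.

The set $B$ is norm bounded because $e\in\operatorname{int}D$. Hence it is weak\* metrizable when $Y$ is separable.

**Theorem 15.** *In the solid case, let $Y$ be a separable normed space. Then $(Y,D)$ has the exact multiplier property if and only if $B$ has at most countably many extreme points.*

*Proof.* Let $\xi_1,\xi_2,\dots$ list the extreme points. Choquet's theorem [20] states that each point of a metrizable compact convex set is the barycenter of a probability measure on the extreme points. So each $\eta\in B$ has the form $\sum_i\lambda_i\xi_i$, and $\eta\ge\lambda_i\xi_i$ on $D$ for some $i$ with $\lambda_i>0$. By Lemma 5(i), the family $\{\varepsilon_iH(\xi_i,0)\}$ is fragmenting for all choices of $\varepsilon_i>0$. If, for some admissible data and some $\hat x$, every $\xi_i$ failed for some $\varepsilon_i$, this would contradict (∗).

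Conversely, assume the exact multiplier property. The family $\{H(\xi,0):\xi\in B\}$ is fragmenting, since otherwise the data of Theorem 9 would violate (7) with $\varepsilon=1$ and $\delta=0$ for all $\xi$ and $\bar x$. By Lemma 5(ii), $B=\bigcup_iC(H(\xi_i,0))$ for some sequence $\{\xi_i\}\subset B$.

Let $\eta$ be extreme, and choose $i$ with $c=\inf\eta(H(\xi_i,0))>0$. Then $c\le1$ and $\eta\ge c\xi_i$ on $D$. If $c<1$, then $\eta=c\xi_i+(1-c)\eta'$ with $\eta'\in B$, so $\eta=\xi_i$. If $c=1$, then $\eta-\xi_i$ is nonnegative on $D$ and vanishes at the interior point $e$, so again $\eta=\xi_i$. □

We use two classical facts [21]. A Banach space is Asplund if and only if every nonempty bounded subset of its dual has weak\* open slices of arbitrarily small diameter. It is also Asplund if and only if every separable closed subspace has a separable dual. In the solid case, $D$ is *normal* if $[-e,e]$ is bounded.

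**Theorem 16.** *In the solid case, let $Y$ be a Banach space.*

(i) *If $Y$ is Asplund, then $(Y,D)$ has the approximate multiplier property.*

(ii) *If $D$ is normal, the converse holds.*

*Proof.* (i) Suppose that, for some admissible data and some $\hat x$, every $\xi\in B$ fails for some $\varepsilon_\xi,\delta_\xi>0$. Failure persists when $\delta_\xi$ is decreased, so assume that $\delta_\xi<1/\|e\|$.

Let $P\subset B$ be nonempty and closed. For each $n$, the union of the relatively open subsets of $P$ with norm diameter less than $1/n$ is dense in $P$. By Baire's theorem, some $\xi\in P$ belongs to all these unions. Hence $\xi$ has a weak\* open neighborhood $V$ with $\|\eta-\xi\|\le\delta_\xi$ for all $\eta\in V\cap P$. For such $\eta$ and for $k\in Q(\xi,\delta_\xi)$,
$$\eta(k)\ge\xi(k)-\delta_\xi\|k\|\ge1.$$
By (8), the family $\{\varepsilon_\xi H(\xi,\delta_\xi):\xi\in B\}$ is fragmenting. This contradicts (∗).

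(ii) The property is unchanged by equivalent renorming, so let $[-e,e]$ be the unit ball. Suppose that $Y$ is not Asplund. Choose a separable closed subspace $Z\ni e$ with $Z^*$ nonseparable. Order $Z$ by $D\cap Z$, and let $B_Z$ be its set of states. Then $\|z\|=\max_{\eta\in B_Z}|\eta(z)|$ on $Z$. By the bipolar theorem, the unit ball of $Z^*$ is the weak\* compact set $\operatorname{conv}(B_Z\cup-B_Z)$. The sets $Q$ and $H$ below are formed in $Z$.

(a) *The family $\{H(\xi,1/3):\xi\in B_Z\}$ is not fragmenting.* Otherwise, Lemma 5(ii) gives a sequence $\{\xi_i\}$ with $B_Z=\bigcup_iC(H(\xi_i,1/3))$. Since $Z^*$ is nonseparable, some norm-one element of $Z^{**}$ vanishes at every $\xi_i$. By the Bishop–Phelps theorem on the density of norm-attaining functionals, there is a norm-one $\varphi\in Z^{**}$ that attains its norm and satisfies $|\varphi(\xi_i)|<1/6$ for all $i$. After a change of sign, $\varphi(\eta)=-1$ for some $\eta\in B_Z$.

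Fix $i$ and $\gamma>0$. By Goldstine's theorem, there is $v\in Z\cap[-e,e]$ with $\eta(v)<-1+\gamma$ and $\xi_i(v)>-1/6$. Then $k=e+v\in D\cap Z$ satisfies
$$\eta(k)<\gamma,\qquad\xi_i(k)-\tfrac13\|k\|>\tfrac56-\tfrac23=\tfrac16.$$
So $6k\in Q(\xi_i,1/3)$ and $\eta(6k)<6\gamma$. Thus $\eta$ lies in no $C(H(\xi_i,1/3))$, a contradiction.

(b) Apply Theorem 9 in $Z$ to this family. The resulting data are also admissible when $f$ is regarded as a map into $2^Y$. Let $\xi\in B$ and $\bar x\in X$. By Theorem 9(ii) and the definition of $X$, there are $k\in H(\xi|_Z,1/3)$ and $\eta\in P$ with $\eta(\bar x+k)<1$. By (8), we may take $k\in Q(\xi|_Z,1/3)$. Then $y=\bar x+k\in X\setminus\{\bar x\}$, and $u=-k\in f(\bar x,y)\cap(-D)$ violates (7) with $\varepsilon=1$ and $\delta=1/3$. □

**Remark 17.** The three levels are distinct. Polyhedral cones, and the usual cone in the space of convergent sequences, have the exact multiplier property. For the Lorentz cone in $\mathbb R^3$, the set $B$ is a disk, so the approximate property holds and the exact one fails. For the usual cone in $C[0,1]$ both properties fail, while Theorem 14 still applies.

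## 5. Several Equivalent Results

The fragmentation property also characterizes family versions of the Caristi–Kirk and Oettli–Théra theorems.

**Theorem 18.** *In the solid case, let $\mathcal H$ be a nonempty family of closed perturbation sets. The following assertions are equivalent, where* (ii)–(iv) *are required for all admissible data.*

(i) *$\mathcal H$ is fragmenting.*

(ii) (Ekeland principle) *For all $\varepsilon>0$ and $\hat x\in X$, the conclusions of Theorem 8 hold.*

(iii) (Oettli–Théra type theorem) *Let $\hat x\in X$ and $\Phi\subset X$. If $A_H(x)\ne\{x\}$ for all $H\in\mathcal H$ and all $x\in A_K(\hat x)\setminus\Phi$, then $A_K(\hat x)\cap\Phi\ne\emptyset$.*

(iv) (Caristi–Kirk type theorem) *If the maps $T_H:X\to2^X$, $H\in\mathcal H$, satisfy $\emptyset\ne T_H(x)\subset A_H(x)$ for all $x$, then $T_H(\bar x)=\{\bar x\}$ for some $H$ and $\bar x$.*

*Proof.* (i)⇒(ii) Use Theorem 8 and Lemma 6(ii).

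(ii)⇒(iii) For $\varepsilon=1$, the point $\bar x$ lies in $A_K(\hat x)$ and satisfies $A_H(\bar x)=\{\bar x\}$ for some $H$. Hence $\bar x\in\Phi$.

(iii)⇒(iv) Let $\Phi$ consist of the points $x$ with $T_H(x)=\{x\}$ for some $H$. If $x\notin\Phi$, then $A_H(x)\ne\{x\}$ for every $H$. So $\Phi\ne\emptyset$ by (iii).

(iv)⇒(i) If $\mathcal H$ is not fragmenting, the data of Theorem 9 with $T_H=A_H$ violate (iv). □

**Remark 19.** Taking for $\Phi$ the solution set of (GVEP1) or (GVEP2) turns (iii) into an existence theorem that needs no compactness of $X$. For admissible data with $D=\mathbb R^m_+$, it reads as follows. Suppose that, for each nonsolution $x$ and each $i$, there are $y\ne x$ and $u\in f(x,y)$ with $u\le0$ and $u_i\le-w(x,y)$. Then a solution exists. The corresponding hypothesis in [7, Theorem 25] asks for one move that improves all criteria at this rate.

## References

[1] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, pp. 324–353, 1974.

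[2] W. Oettli and M. Théra, "Equivalents of Ekeland's principle," *Bulletin of the Australian Mathematical Society*, vol. 48, pp. 385–392, 1993.

[3] M. Bianchi, G. Kassay, and R. Pini, "Ekeland's principle for vector equilibrium problems," *Nonlinear Analysis*, vol. 66, pp. 1454–1464, 2007.

[4] Q. H. Ansari, "Vectorial form of Ekeland-type variational principle with applications to vector equilibrium problems and fixed point theory," *Journal of Mathematical Analysis and Applications*, vol. 334, pp. 561–575, 2007.

[5] Y. Araya, K. Kimura, and T. Tanaka, "Existence of vector equilibria via Ekeland's variational principle," *Taiwanese Journal of Mathematics*, vol. 12, pp. 1991–2000, 2008.

[6] J. Zeng and S. J. Li, "An Ekeland's variational principle for set-valued mappings with applications," *Journal of Computational and Applied Mathematics*, vol. 230, pp. 477–484, 2009.

[7] D.-n. Qu and C.-z. Cheng, "Ekeland variational principle for generalized vector equilibrium problems with equivalences and applications," *Journal of Function Spaces and Applications*, vol. 2013, 2013.

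[8] C. Gutiérrez, G. Kassay, V. Novo, and J. L. Ródenas-Pedregosa, "Ekeland variational principles in vector equilibrium problems," *SIAM Journal on Optimization*, vol. 27, pp. 2405–2425, 2017.

[9] J.-H. Qiu, "An equilibrium version of set-valued Ekeland variational principle and its applications to set-valued vector equilibrium problems," *Acta Mathematica Sinica, English Series*, vol. 33, pp. 210–234, 2017.

[10] M. Castellani and M. Giuli, "Ekeland's principle for cyclically antimonotone equilibrium problems," *Nonlinear Analysis: Real World Applications*, vol. 32, pp. 213–228, 2016.

[11] E. M. Bednarczuk and D. Zagrodny, "Vector variational principle," *Archiv der Mathematik*, vol. 93, pp. 577–586, 2009.

[12] C. G. Liu and K. F. Ng, "Ekeland's variational principle for set-valued functions," *SIAM Journal on Optimization*, vol. 21, pp. 41–56, 2011.

[13] C. Tammer and C. Zălinescu, "Vector variational principles for set-valued functions," *Optimization*, vol. 60, pp. 839–857, 2011.

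[14] J.-H. Qiu, "Ekeland variational principles with set-valued objective functions and set-valued perturbations," arXiv:1708.05126, 2017.

[15] A. H. Hamel and C. Zălinescu, "Minimal element theorems revisited," arXiv:1805.12193, 2018.

[16] J.-H. Qiu, "A pre-order principle and set-valued Ekeland variational principle," arXiv:1311.4951, 2013.

[17] O. Kada, T. Suzuki, and W. Takahashi, "Nonconvex minimization theorems and fixed point theorems in complete metric spaces," *Mathematica Japonica*, vol. 44, pp. 381–391, 1996.

[18] J. E. Jayne and C. A. Rogers, "Borel selectors for upper semi-continuous set-valued maps," *Acta Mathematica*, vol. 155, pp. 41–79, 1985.

[19] R. Telgársky, "Spaces defined by topological games," *Fundamenta Mathematicae*, vol. 88, pp. 193–223, 1975.

[20] R. R. Phelps, *Lectures on Choquet's Theorem*, vol. 1757 of *Lecture Notes in Mathematics*, Springer, 2nd edition, 2001.

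[21] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, vol. 1364 of *Lecture Notes in Mathematics*, Springer, 2nd edition, 1993.
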